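# When Does a Weak Adversary's Intent Matter? Graphical Coordination Games in Which Components Can Split

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a network be defended well against a weak adversary whose goal is unknown? Collins and Brown answered yes for graphical coordination games with $2m$ agents and $m$ edges, assuming that each component plays a single action. We determine when this answer extends to the unrestricted stochastically stable states of log-linear learning, with static impostors and ties broken against the operator. Suppose there are $k\le\kappa m$ impostors, where $\kappa>0$ depends on the payoffs. Then disjoint copies of one of four small graphs form a security strategy, up to $O(\sqrt m)$ in welfare. A single graph can be this close to optimal against both a malicious adversary and an advertiser, throughout this range, exactly when the payoffs lie in one of two triangles. The triangles cover less than 6% of the parameter space. Elsewhere every graph has regret $\Omega(k)-O(\sqrt m)$ against one of the two types. For small payoff parameters we find the minimax regret, up to $O(\sqrt m)$, on the whole weak regime of Collins and Brown.

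## I. Introduction

The operator of a multiagent system often has to fix its network before learning who will attack it. She can protect herself with a *security strategy*, a network that is optimal against the most harmful attacker. If that network also serves well against attackers with other goals, information about intent is of little use to her.

Graphical coordination games under log-linear learning [2] are a standard setting for such questions. Earlier work gives conditions under which impostor agents stabilize the inferior convention [3], computes the worst damage on rings [4], and studies defenses that alter the agents' perceived payoffs [5]. Topology design without an adversary is studied in [6].

The closest work is by Collins and Brown [1], whose operator places $m$ edges among $2m$ agents. She faces one of two adversaries:

- a *malicious* adversary, which minimizes welfare, or
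- an *advertiser*, which maximizes adoption of the inferior convention.

Below a budget threshold of order $m$, they find that a line graph is within a constant of optimal against the first type. They also find that security strategies have relative regret $O(1/\sqrt m)$ against the second. Their solution concept requires all agents in a component to agree, so a large component cannot be damaged at all. Log-linear learning imposes no such requirement, and impostors at fixed positions can convert part of a component, as in [4], [5].

We ask how far the conclusions of [1] extend once the requirement is removed. To our knowledge, this design problem has not been solved before. For budgets up to a payoff-dependent fraction of $m$, we answer the question for all payoffs. The line graph is never nearly optimal, and its place is taken by copies of an edge, a three-node path, a triangle or a four-clique. The $O(1/\sqrt m)$ regret bound survives inside two small triangles of parameters. Outside them, an advertiser does essentially as much harm to a security strategy as a malicious adversary does, and no graph is nearly optimal against both. These results limit extensions of [1]. They do not contradict its theorems, which concern the restricted solution concept.

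## II. Model

### A. Model of agent and adversarial behavior

We use the game of [1]. Fix $0<p<\alpha\le1$. The operator chooses a simple graph $g=(N,E)$ with $|N|=2m$ and $|E|=m$. Each agent plays $x$ or $y$. An edge pays each endpoint $1+\alpha$ if both play $x$, pays $1$ if both play $y$, and otherwise pays $0$. Playing $y$ carries a personal cost $p$. Welfare is the sum of these utilities.

After seeing $g$, the adversary attaches $h_i\in\mathbb Z_{\ge0}$ impostors to each agent $i$, using at most $k$ in total. Each impostor adds $1$ to that agent's payoff for $y$ and is not counted in welfare.

We identify a profile with its set $S$ of $y$-players. Let $b(S)$ count the edges with exactly one end in $S$, and let $q(S)$ count those with at least one end in $S$. Writing $s=|S|$, put

$$f(S)=b+\alpha q+ps,\qquad D(S)=2b+2\alpha q+ps .$$

Welfare equals $2(1+\alpha)m-D(S)$, so $D$ is the *loss*. The game has the exact potential $h(S)-f(S)$, where $h(S)=\sum_{i\in S}h_i$.

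### B. Learning and Emergent Behavior

The stochastically stable states of log-linear learning are the potential maximizers [2].

**Definition 1.** A set $S$ is *emergent* under $h$ if it maximizes $h(S)-f(S)$ over all subsets of $N$.

In [1] the maximization is over unions of components. The malicious type $\mathrm M$ chooses $h$ and an emergent set to maximize $D$. The advertiser $\mathrm A$ chooses them to maximize the size of the set, breaking ties toward larger loss. We denote the advertiser's set by $Y$.

For a type $T$, let $L_T(g)$ be the resulting loss. Define the optimal loss and the *regret* by

$$L_T^*=\min_g L_T(g),\qquad r_T(g)=L_T(g)-L_T^*.$$

A security strategy is a graph with $r_{\rm M}(g)=0$. Its relative regret in the sense of [1] is $R=r_{\rm A}(g)/\big(2(1+\alpha)m-L_{\rm A}(g)\big)$.

**Definition 2.** The *pieces* of $S$ are the connected components of the subgraph induced by $S$. The *cost* of $S$ is $c(S)=\sum_C\lceil f(C)\rceil$, summed over its pieces. The set $S$ is *closed* if $f(U)\ge f(S)$ for all $U\supseteq S$. A nonempty set $S$ is an *atom* if $f(U)>f(S)$ for all nonempty $U\subsetneq S$.

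By Lemma 1 in the Appendix, the adversary's options are exactly the closed sets of cost at most $k$.

We use the following graphs. Leftover edges are placed as two-node components, and all remaining nodes are isolated.

- $g_H$ contains as many disjoint copies of $H$ as $m$ edges allow. In particular, SPARSE is $g_{K_2}$.
- LINE contains a path with $m$ edges.
- COMPLETE contains the largest clique with at most $m$ edges.

We write $P_3$ for the three-node path. Constants in $O(\cdot)$ depend only on $\alpha$ and $p$, so we may assume throughout that $m$ is large.

## III. Our Contributions

Within the parameter space, let $\mathcal T=\mathcal T_1\cup\mathcal T_2$, where

$$\mathcal T_1=\{\alpha+2p\le1,\ 6\alpha+4p>5\},$$

$$\mathcal T_2=\{\alpha+2p\le2,\ \alpha+p>\tfrac43,\ \alpha\le2p\}.$$

These triangles have areas $1/96$ and $1/54$, out of a total of $1/2$. The following table partitions the parameter space and defines a graph $H$ and a rate $\rho>p$.

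| Row | Parameters | $H$ | $c(H)$ | $\rho$ |
|---|---|---|---|---|
| 1 | $2\alpha+3p\le1$ | $K_2$ | 1 | $2\alpha+2p$ |
| 2 | $2\alpha+3p>1,\ \alpha+p\le2/3$ | $P_3$ | 2 | $2\alpha+3p/2$ |
| 3 | $\alpha+p>2/3,\ \alpha+2p\le1$, outside $\mathcal T_1$ | $K_3$ | 3 | $2\alpha+p$ |
| 4 | $\mathcal T_1$ | $K_4$ | 6 | $2\alpha+2p/3$ |
| 5 | $1<\alpha+2p<2$, outside $\mathcal T_2$ | $K_2$ | 2 | $\alpha+p$ |
| 6 | $\mathcal T_2$ with $\alpha+2p<2$ | $K_3$ | 5 | $(6\alpha+3p)/5$ |
| 7 | $\alpha+2p=2$ (a side of $\mathcal T_2$) | $P_3$ | 4 | $\alpha+p$ |
| 8 | $\alpha+2p>2$ | $K_2$ | 3 | $(2\alpha+2p)/3$ |

Our first result solves the design problem when the intent is known.

**Theorem 1.** *For all $0<p<\alpha\le1$ there is $\kappa\in(0,\alpha/6)$ such that, for $k\le\kappa m$,*

$$\rho k-O(\sqrt m)\le L_{\rm M}^*\le L_{\rm M}(g_H)\le\rho k+O(1).$$

*For all $k\le2m$,*

$$pk-O(\sqrt m)\le L_{\rm A}^*\le L_{\rm A}({\rm COMPLETE})\le pk+O(\sqrt m).$$

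The Appendix defines $\kappa$ and contains the proof, along with all lemmas. The order of the first error term cannot be improved. If $m=\binom t2$ and $k=t-1$, the adversary cannot convert any node of the clique in COMPLETE, so $L_{\rm M}^*\le pk$.

Our main result says when one graph can achieve both optima.

**Theorem 2.** *Let $k\le\kappa m$.*

*(a) If $(\alpha,p)\notin\mathcal T$, there is $\omega=\omega(\alpha,p)>0$ such that every graph $g$ satisfies*

$$r_{\rm A}(g)+\omega\, r_{\rm M}(g)\ge(\rho-p)k-O(\sqrt m).\tag{1}$$

*Moreover, every security strategy has*

$$R=\frac{(\rho-p)k}{2(1+\alpha)m-\rho k}\pm O(1/\sqrt m).$$

*(b) If $(\alpha,p)\in\mathcal T$, both regrets of $g_H$ are $O(\sqrt m)$. If also $\alpha\ne2p$ and $\alpha+2p\ne2$, every security strategy has $R=O(1/\sqrt m)$.*

Since (1) is linear, it also holds in expectation when the operator randomizes and the adversary sees the realized graph.

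*Proof.* We first show, outside row 7, that a nearly secure graph consists almost entirely of specific small components. Call a component *tight* if it is an atom with $D=\rho c$. Lemma 3 lists the possibilities. A closed set contains all or none of a tight component.

Let $g_0$ be the union of the nontrivial components that are not tight, and let it have $m_0$ edges. With the constants $\lambda>\rho$ and $\gamma=2\kappa$ from Appendix A, every atom in $g_0$ has $D\ge\lambda c$. Put $\ell=\min\{k,\gamma m_0\}$. If $\ell<k$, then $m_0=\ell/\gamma<m/2$, so the tight components cost more than $\alpha m/2>k$ in total.

The malicious adversary can spend $\ell$ in $g_0$ as in Lemma 4, and spend the remaining $k-\ell$, up to $O(1)$, on tight components. With Theorem 1, this gives

$$r_{\rm M}(g)\ge(\lambda-\rho)\ell-O(\sqrt m).\tag{2}$$

(a) We claim that

$$L_{\rm A}(g)\ge\rho\,(k-6\ell/\gamma-7).\tag{3}$$

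If $\ell=k$, the right side is negative. Otherwise $Y$ misses some tight component $C$. This component costs at most $4$, so $c(Y)>k-4$. By (5) in the Appendix, the part of $Y$ in $g_0$ costs at most $4m_0$.

Next we bound the number of isolated nodes in $Y$. In rows 1, 5 and 8, tight components are single edges, so $g$ has at most $2m_0$ isolated nodes. In rows 2 and 3 we have $c(C)\le|C|\le4$. Exchanging $c(C)$ isolated nodes of $Y$ for $C$ would raise the loss without lowering the size, so $Y$ contains at most three isolated nodes.

Thus $Y$ spends at least $k-6m_0-7$ on tight components, which proves (3). Combining (2), (3) and Theorem 1 gives (1) with $\omega=6\rho/(\gamma(\lambda-\rho))$.

For a security strategy, (2) gives $\ell=O(\sqrt m)$. Then (3) yields $\rho k-O(\sqrt m)\le L_{\rm A}(g)\le L_{\rm M}^*\le\rho k+O(1)$, and the formula for $R$ follows.

(b) In rows 4, 6 and 7, the graph $g_H$ has at least $m/2-O(1)\ge k$ isolated nodes. Every nonempty closed subset $Z$ of a copy of $H$ has $c(Z)>|Z|$, by the proof of Theorem 1. If $Y$ met a copy in such a set, the advertiser would gain by exchanging $Z$ for $c(Z)$ unused isolated nodes. This is the "advertiser resistance" argument of [1]. Hence $L_{\rm A}(g_H)\le pk+O(1)$, and Theorem 1 bounds both regrets.

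Now let $g$ be a security strategy, under the two extra conditions. By (2), $\ell=O(\sqrt m)$. If $\ell=k$, then $L_{\rm A}(g)\le2k=O(\sqrt m)$. Otherwise $m_0=O(\sqrt m)$. All tight components are copies of $H\in\{K_3,K_4\}$, so there are at least $m-m_0>k$ isolated nodes. The same exchange keeps $Y$ out of the tight components, and therefore $L_{\rm A}(g)\le pk+O(m_0)$. ∎

The constant $\kappa$ can be small, and for general payoffs we leave larger budgets open. For small payoffs we obtain an explicit range and the exact leading constant.

**Theorem 3.** *Suppose $4\alpha+5p\le1$, and put $\delta=2\alpha+p$ and $\beta=(2-p)\alpha$. For $k\le m/4$,*

$$\min_g\max\{r_{\rm A}(g),r_{\rm M}(g)\}=\min\big\{\delta k,\ \max\{\beta m-\delta k,\,0\}\big\}\pm O(\sqrt m).\tag{4}$$

*If also $4(\alpha+p)^2\le p$, then (4) holds for all $k\le2m$.*

The weak regime of [1] is $k<(\alpha+p)m+p$, which lies within $k\le m/4$ here. Under the second hypothesis, the minimax regret rises linearly, peaks at $k=\beta m/(2\delta)$, and returns to $O(\sqrt m)$ before $k$ reaches $m$.

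*Proof.* We are in row 1, so $\delta=\rho-p$ and $L_{\rm M}^*\le L_{\rm M}({\rm SPARSE})\le\rho k$. Let $\Lambda$ be the main term of (4), and let $\mu=2(1-\rho)\alpha$.

Given $g$, divide its components into three classes: nontrivial components other than $K_2$, copies of $K_2$, and isolated nodes. Grow a closed set from $\emptyset$ by Lemma 2, exhausting the classes in that order. Always add a node of the current class with the fewest unconverted neighbors, so that each step raises the cost by $O(\sqrt m)$. Stop just before the cost first exceeds $k$.

*Case 1: the process stops in the first class.* Lemma 5(i) gives $L_{\rm M}(g)\ge(\rho+\delta)k-O(\sqrt m)$. Hence $r_{\rm M}(g)\ge\Lambda-O(\sqrt m)$.

*Case 2: it stops in the third class, or converts all of $N$.* Then $L_{\rm M}(g)\ge pk+\beta m$, by Lemma 5(iii) or by $D(N)=2\alpha m+2pm$ respectively. Hence $r_{\rm M}(g)\ge\Lambda$.

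*Case 3: it stops in the second class.* The cost is then exactly $k$. Summing over nontrivial components,

$$r_{\rm M}(g)\ge L_{\rm M}(g)-\rho k\ge\sum_C\big(D(C)-\rho c(C)\big)\ge0.$$

Here $Y\ne N$, so $c(Y)\ge k-O(\sqrt m)$ by Lemma 2. If $Y$ contains at most two isolated nodes, Lemma 5(i) gives $r_{\rm A}(g)\ge\delta k-O(\sqrt m)$. Otherwise, by Lemma 5(ii), $Y$ contains every *light* component, meaning every nontrivial component with $\alpha q<1$. Since every piece has $D\ge pc$,

$$r_{\rm A}(g)\ge\sum_{C\text{ light}}\big(D(C)-pc(C)\big)-O(\sqrt m).$$

Lemma 5(iii) now yields $r_{\rm M}(g)/\mu+r_{\rm A}(g)/\delta\ge m-O(\sqrt m)$.

In all cases,

$$\max\{r_{\rm A},r_{\rm M}\}\ge\min\Big\{\Lambda,\ \frac{\delta\mu}{\delta+\mu}m\Big\}-O(\sqrt m).$$

Since $\mu\ge\alpha$ and $\delta<3\alpha$, the second entry is at least $\delta m/4$, which is at least $\Lambda$ when $k\le m/4$. The condition $\rho^2\le p$ is equivalent to $\alpha/\delta+\alpha/\mu\le1$. Under that condition the second entry is at least $\alpha m\ge\beta m/2\ge\Lambda$. This proves the lower bound.

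For the upper bound, the three cases also show that $L_{\rm M}^*\ge\min\{\rho k,\,pk+\beta m\}-O(\sqrt m)$. Thus both regrets of SPARSE are at most $\delta k+O(\sqrt m)$.

In COMPLETE, let $G$ be the set of non-isolated nodes. A closed set $S$ has $f(S\cap G)\le f(G)=\alpha m+O(\sqrt m)$. If $c(S)\le k$, then

$$D(S)\le pk+(2-p)f(S\cap G)\le pk+\beta m+O(\sqrt m).$$

With Theorem 1, both regrets of COMPLETE are therefore at most $\max\{\beta m-\delta k,0\}+O(\sqrt m)$. ∎

## IV. Simplified Example

Take $\alpha=0.9$ and $k\le\kappa m$. We compare $p=0.02$, which lies in $\mathcal T_1$, with $p=0.08$, which lies in row 5. Losses are given to leading order.

### A. Advertiser Characterization

For both values of $p$, a four-clique costs six impostors and yields four adopters. On $g_{K_4}$ the advertiser therefore takes isolated nodes, and the loss is $pk$. SPARSE has no isolated nodes, so there the advertiser does the same harm as a malicious adversary.

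### B. Malicious Characterization

At $p=0.02$, SPARSE loses $1.84k$, while $g_{K_4}$ loses about $1.813k$ and is optimal against both types. At $p=0.08$, a single edge requires a second impostor. SPARSE now loses only $0.98k$, against about $1.853k$ for $g_{K_4}$. Every security strategy is then nearly a matching, and its regret against an advertiser is $0.9k$.

LINE is suboptimal for every choice of $\alpha$ and $p$. Let $k<(\alpha+p)m+p$. The first $j\ge1$ nodes of the path have $f=1+(\alpha+p)j$ and $D=2+(2\alpha+p)j$. They form a closed set whenever $f\le k$, because any larger proper subset of the path has $b\ge1$ and $q\ge s\ge j$, and the whole path has $f>k$. So LINE loses at least $\frac{2\alpha+p}{\alpha+p}k-O(1)$. This rate exceeds $\rho$, as shown in Appendix A.

## Appendix

### A. Notation

Let $e(U)$ count the edges inside $U$, and let $e(U,V)$ count the edges between disjoint sets $U$ and $V$. The quantities $b,q,s,f,c,D$ are additive over pieces, and

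$$f\le c\le b+q+s,\qquad pc\le D\le2f.\tag{5}$$

A set is closed if and only if its intersection with each component is closed. Since $f$ is positive on nonempty sets, atoms are connected.

The function $f$ is submodular, being a nonnegative combination of a cut function, a coverage function and cardinality. Hence, for closed $S$ and any $U$,

$$f(U)\ge f(U\cap S)+f(U\cup S)-f(S)\ge f(U\cap S).\tag{6}$$

Let $\tau=1+\alpha/(\alpha+p)$, which lies in $(3/2,2)$. In rows 1–4 we have $\rho\le2\alpha+2p\le1+\alpha<\tau$. In rows 5–8 we have $\rho\le3/2<\tau$.

A connected set has $s\le q+1$, so $f\le b+(\alpha+p)q+p$. Consequently,

$$D=f+b+\alpha q\ge\tau f-p\ge\tau c-3\quad\text{for connected sets.}\tag{7}$$

By (7), connected sets with $D<\frac12(\rho+\tau)c$ have bounded cost, so they realize only finitely many triples $(b,q,s)$. We can therefore fix $\lambda\in(\rho,\tau)$, depending only on $\alpha$ and $p$, such that every connected set with $D>\rho c$ has $D\ge\lambda c$. Set

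$$B=\frac{3}{\alpha(\tau-\lambda)}>\frac32,\qquad\gamma=\frac{\alpha}{2B},\qquad\kappa=\frac\gamma2.$$

Call a connected set *large* if $q\ge B$. By (7) and $c\ge\alpha q$, large sets have $D\ge\lambda c$.

### B. Proof of Theorem 1

The lower bound on $L_{\rm M}^*$ is Lemma 4, applied with $\theta=\rho$ to the union of all nontrivial components. Its hypothesis holds by Lemma 3.

For the upper bound, note that on a component $K_t$ the value of $f$ is a concave function of the size of the subset. So $K_t$ is an atom exactly when a single node has larger $f$ than the whole, that is, when $\alpha(t-2)+2p<2$. This holds for every clique in the table. In row 2, each nonempty proper subset of $P_3$ has $f\ge1+\alpha+p>2\alpha+3p$, so $P_3$ is an atom. Thus, outside row 7, a closed set contains each copy of $H$ entirely or misses it, and each copy has $D=\rho c$.

In row 7, $f(P_3)=4-p$. The center, an adjacent pair and the pair of leaves each have larger $f$, so none of them is closed. A single leaf has $c=3$ and $D=3\rho$. The whole path has $c=4$ and $D<4\rho$. Hence $L_{\rm M}(g_H)\le\rho k+O(1)$ in every row.

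For the advertiser, Lemma 2 gives $Y=N$ or $c(Y)\ge k-O(\sqrt m)$. Since $D(N)\ge2pm$ and $D\ge pc$, in either case $D(Y)\ge pk-O(\sqrt m)$.

COMPLETE has only $O(\sqrt m)$ non-isolated nodes. There $|Y|\ge k-O(\sqrt m)$, so $Y$ contains $k-O(\sqrt m)$ isolated nodes and spends $O(\sqrt m)$ elsewhere. By (5), $D(Y)\le pk+O(\sqrt m)$. ∎

The first lemma extends the segment count for rings in [4] to arbitrary graphs, with several impostors allowed per agent. Related cut conditions appear in [3], [7].

**Lemma 1.** *A set $S$ is emergent under some attack with at most $k$ impostors if and only if $S$ is closed and $c(S)\le k$.*

*Proof.* Suppose $S$ is emergent. For $U\supseteq S$ we have $f(U)-f(S)\ge h(U\setminus S)\ge0$, so $S$ is closed. Deleting a piece $C$ shows that $h(C)\ge f(C)$. Since $h(C)$ is an integer, $c(S)\le k$.

Conversely, let $S$ be closed and let $C$ be a piece of $S$. For $i\in C$, put

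$$z_i=\tfrac\alpha2\,e(\{i\},C\setminus\{i\})+(1+\alpha)\,e(\{i\},N\setminus C)+p.$$

Then $f(U)=z(U)+(1+\frac\alpha2)\,e(U,C\setminus U)$ for all $U\subseteq C$.

Round $z$ along a rooted spanning tree of $C$, starting from the leaves. Each nonroot node adds what its children pass to it to $z_i$, keeps the integer part as $h_i$, and passes the fractional part to its parent. The root rounds its total up. Then $h(C)=\lceil f(C)\rceil$. Less than one unit crosses any edge, so for $U\subseteq C$,

$$h(U)\ge z(U)-e(U,C\setminus U)\ge f(C)-f(C\setminus U).$$

Do this in every piece, and set $h=0$ outside $S$. Then $S$ maximizes $h-f$ among its own subsets. By (6), it does so among all sets. ∎

**Lemma 2.** *Let $S$ be closed, and let $v\notin S$ have $d$ neighbors outside $S$. There is a closed set $S^v\supseteq S\cup\{v\}$ with $c(S^v)\le c(S)+2d+1$, such that every piece of $S^v$ avoiding $v$ is a piece of $S$. In particular, either $Y=N$ or $c(Y)\ge k-2\sqrt{2m}-1$.*

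*Proof.* Let $S^v$ be an inclusion-minimal minimizer of $f$ among the supersets of $S\cup\{v\}$. It is closed. By (6), replacing a piece $C\not\ni v$ with $C\cap S$ does not increase $f$. Minimality therefore gives $C\subseteq S$, so $C$ is a piece of $S$.

Since $f(S^v)\le f(S\cup\{v\})\le f(S)+(1+\alpha)d+p$, the piece $C$ containing $v$ has $f(C)\le c(C\cap S)+2d+1$. This proves the cost bound.

Every nonempty subgraph of $g$ has a node of degree at most $\sqrt{2m}$. If $Y\ne N$, choose such a node $v$ in $g-Y$. The optimality of $Y$ forces $c(Y^v)>k$. ∎

Comparing loss with cost follows [1], where it is done for whole components. Here it must be done for all atoms.

**Lemma 3.** *Every atom other than an isolated node has $D\ge\rho c$. Outside row 7, equality requires the atom to be a component of $g$ and to be one of the following: a copy of $H$; a four-cycle with $c=4$ in row 3; or $K_2$ in row 6 with $\alpha=2p$.*

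*Proof.* First consider a single node of degree $d\ge1$. In rows 1–4, $c\le2d$, so $D/c>1+\alpha\ge\rho$. In the other rows, $c\le2d+1$, so $D/c\ge(2+2\alpha+p)/3$. This bound exceeds $\rho$ in rows 5, 6 and 8, and equals $\rho$ in row 7.

Now let $s\ge2$, and let $d$ be the least degree in $g$ of a node of the atom. Comparison with that node gives

$$f<(1+\alpha)d+p,\quad\text{that is,}\quad\alpha(q-d)+p(s-1)<d-b.\tag{8}$$

*Claim.* If $q+b\le2d$, the atom is a component isomorphic to $K_2$, $P_3$, $K_3$, $C_4$ or $K_4$. If $q+b<2d$, it is $K_2$ or $K_3$.

Summing degrees gives $sd\le2q-b\le4d-3b$. Also $d\le s-1+\lfloor b/s\rfloor$. If $b\ge1$, then either $s=3$ and $3b\le2+\lfloor b/3\rfloor$, or $s=2$ and $3b\le2+2\lfloor b/2\rfloor$. Both are impossible. So $b=0$ and $s\le4$, and $s=4$ forces the component to be regular. Inspecting the five resulting graphs proves the claim.

Put $u=c-b=\lceil\alpha q+ps\rceil$, so that

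$$D-\rho c=(2-\rho)b+2\alpha q+ps-\rho u.\tag{9}$$

*Row 1.* Since $s\le q+1$ and $2\alpha+3p\le1$, we have $u\le\lceil q/2\rceil$, that is, $q\ge2u-1$. Hence (9) is at least $(2-\rho)b+2(\alpha-p)(u-1)+p(s-2)$. This is nonnegative, and it vanishes only for a component $K_2$.

*Row 2.* If $s=q+1$, the atom is a tree component, so $d=1$. Then (8) and $2\alpha+3p>1$ force $q\le2$. The edge $K_2$ has $D>\rho c$, and $P_3$ gives equality.

Suppose instead that $s\le q$. Then $2\alpha q+ps\ge\tau(\alpha q+ps)$, and $\tau\ge\frac32(2\alpha+p)=\rho+\alpha$. So for $u\ge5$, (9) exceeds $\alpha(u-1)-\rho>0$.

For $u\le4$, we use $2-\rho>2p$ to bound (9) below by

$$2\alpha(q-u)+p\big(s+2b-\tfrac32u\big).$$

Note that $u\le\lceil2q/3\rceil\le q$. For a component $K_3$ we have $u\le2$, and the bound is positive. In every other case $s+2b\ge4$, so the bound is positive when $u\le2$. When $u\in\{3,4\}$ we have $q\ge u+1$, and the bound is at least $2\alpha-2p>0$.

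*Rows 3 and 4.* Here $1<\rho\le2\alpha+p<2$. Let $\sigma=q-u$, which is nonnegative because $s\le2q$ and $\alpha+2p\le1$. By (9),

$$D-\rho c\ge\rho\sigma-p(q-s).$$

Also $\sigma+1>(1-\alpha)q-ps>2p(q-s)$. If $\sigma\ge1$, then $\rho\sigma>(\sigma+1)/2>p(q-s)$, so $D>\rho c$.

If $\sigma=0$, then (8) gives $q+b=c\le2d$, and the claim applies. Now $D/c=2\alpha+ps/q$, where $s/q$ equals $2,\frac32,1,1,\frac23$ for $K_2,P_3,K_3,C_4,K_4$ respectively. The clique $K_4$ has $\sigma=0$ only in row 4. The assertion follows in both rows.

*Rows 5–8 with $\alpha+p\le1$.* Only row 5 is possible, and $u\le q+1$. So (9) is at least $(2-\rho)b+(\alpha-p)(q-1)+p(s-2)$. This is nonnegative, and it vanishes only for a component $K_2$.

*Rows 5–8 with $\alpha+p>1$.* We have $0<d-b\le s-1$, the first inequality by (8). If $q-d\ge d-b$, the left side of the second form of (8) would be at least $(\alpha+p)(d-b)$, a contradiction. So $q+b<2d$, and the atom is a component $K_2$ or $K_3$.

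For $K_2$, we have $D/c=\rho$ in rows 5, 7 and 8. In row 6, $D/c=\alpha+p\ge\rho$, with equality only if $\alpha=2p$.

For $K_3$, (8) says that $\alpha+2p<2$, so we are in row 5 or 6. If $\alpha+p\le4/3$, then $c=4$ and $D/c>\alpha+p=\rho$. Otherwise $c=5$ and $D/c=(6\alpha+3p)/5$. This equals $\rho$ in row 6. It exceeds $\rho$ in row 5, where now $\alpha>2p$. ∎

Atoms cannot simply be accumulated, because their union need not be closed, and closing it may create pieces with $D<\rho c$. The next lemma avoids such pieces.

**Lemma 4.** *Let $\theta\in\{\rho,\lambda\}$. Let $g'$ be a union of nontrivial components with $m'$ edges, in which every atom has $D\ge\theta c$. For each real $\ell\in[0,\gamma m']$, there is a closed set $S$ in $g'$ with $c(S)\le\ell$ and $D(S)\ge\theta\ell-O(\sqrt m)$.*

*Proof.* Assume $m'>0$. Call a node of $g'$ a *hub* if its degree exceeds $\max\{B,2\sqrt{m'}\}$. There are fewer than $\sqrt{m'}$ hubs, so they span at most $m'/2$ edges. Call the components left after deleting the hubs *cells*. No edge touches two cells, and $\sum_Qq(Q)\ge m'/2$, summed over cells $Q$. We grow a closed set $S$ from $\emptyset$ in two phases.

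In the first phase, list the nodes of the large cells, one cell after another. Order each cell so that its initial segments are connected. For each listed node $v$ not yet in $S$, replace $S$ by $S^v$. By Lemma 2, every piece of $S$ contains a node already listed. So every piece contains a whole large cell, except possibly the one piece containing the current initial segment. At the end of the phase, all pieces are large.

In the second phase, visit the other cells $Q$ in turn, skipping those that already meet $S$. Pick $v\in Q$, and let $C$ be the piece of $S^v$ containing $v$.

- If $C$ contains a hub, then $C$ is large. Replace $S$ by $S^v$.
- Otherwise $C\subseteq Q$, so $C$ is disjoint from $S$, has no edge to $S$, and $S^v=S\cup C$. Let $X$ be an inclusion-minimal minimizer of $f$ among the nonempty subsets of $C$. Then $X$ is an atom with $f(X)\le f(\{v\})$. Replace $S$ by $S\cup X$.

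The set $S\cup X$ is closed, since for $U\supseteq S\cup X$, (6) gives

$$f(U)\ge f(U\cap S^v)=f(S)+f(U\cap C)\ge f(S)+f(X).$$

At all times, every piece but at most one is large or is an atom. By (7), $D(S)\ge\theta c(S)-3$ throughout. Each step raises the cost by $O(\sqrt m)$, because $v$ is never a hub. The final set contains every large cell and meets every other cell, so its cost is at least

$$\alpha\sum_Qq(S\cap Q)\ge\frac\alpha B\sum_Qq(Q)\ge\gamma m'.$$

Take the set reached just before the cost first exceeds $\ell$, or the final set if it never does. ∎

**Lemma 5.** *Let $4\alpha+5p\le1$, and use the notation of Theorem 3 and its proof.*

*(i) A component $K_2$ has $D=\rho c$. Every other connected set, apart from an isolated node, has $D\ge(\rho+\delta)c$.*

*(ii) If $Y$ contains at least three isolated nodes, it contains every light component.*

*(iii) Every nontrivial component satisfies $D-pc\ge\beta q$ and*

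$$\frac{D-\rho c}{\mu}+\mathbf 1_{\rm light}\,\frac{D-pc}{\delta}\ge q.$$

*Proof.* Note that $p<1/9$ and $\rho+\delta=4\alpha+3p<1$.

(i) The statement for $K_2$ is row 1 of the table. If $b\ge1$ or $\alpha q\ge1$, then $D=f+b+\alpha q\ge c$, which suffices. Otherwise the set is a component with $q\ge2$, and $c\le\lceil q/4\rceil$. If $c=1$, then $D\ge4\alpha+3p$. If $c\ge2$, then $q\ge4c-3$ and $s\ge4$, so

$$D\ge4\alpha c+(4c-6)\alpha+4p\ge4\alpha c+(4c-2)p\ge(4\alpha+3p)c.$$

(ii) A light component $C$ has $f<2+p$, so $c(C)\le3$. Suppose $U=C\setminus Y$ is nonempty. The set $Y\cup U$ is closed, and its extra cost $j$ satisfies

$$j\le3,\qquad j\le\big\lceil\alpha e(U)+p|U|-e(U,Y)\big\rceil.$$

This gives $j\le0$ if $|U|=1$, and $j\le1$ if $|U|=2$. For $|U|\ge3$ it gives $j\le\lceil1+|U|/9\rceil$. In each case $j<|U|$. Exchanging $\max\{j,0\}$ isolated nodes for $U$ would enlarge $Y$ within the budget, a contradiction.

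(iii) From $c\le f+1$ we get $D-pc\ge\beta q+p\big(s(1-p)-1\big)\ge\beta q$.

A component that is not light has $D\ge c$, so $D-\rho c\ge(1-\rho)D\ge\mu q$. A component $K_2$ has $D-\rho c=0$ and $D-pc=\delta$.

Any other light component has $c\le3\le s$, so $D-pc\ge2\alpha q\ge\frac23\delta q$. By (i), it also has $D-\rho c\ge\frac{\delta}{\rho+\delta}D\ge\frac13\mu q$. Dividing these two bounds by $\delta$ and $\mu$ respectively and adding them proves the inequality. ∎
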